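# The Decidability Frontier of Full Timed Opacity in Parametric Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed system is fully opaque if its total execution time never reveals whether a private location was visited. We consider whether the parameters of a dense-time parametric timed automaton can be chosen to make it fully opaque, and we settle the decidability of this problem for every number of clocks and parameters. For rational-valued parameters, it is undecidable already with one clock and one parameter. For integer-valued parameters, it is decidable exactly when there is one parameter and there are at most two clocks. In that case, the opaque valuations form an ultimately periodic set, which can be computed.

**Keywords:** opacity, timed automata, parameter synthesis, decidability

## 1 Introduction

The running time of a program may depend on a secret. A natural defence is to tune its internal delays until secret and non-secret executions have the same possible durations. We determine when the existence of such a tuning can be decided.

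**Opacity.** André, Lime, Marinho and Sun [ALMS22] formalized this question for parametric timed automata (PTAs) as *full timed opacity emptiness*. They proved it undecidable for four clocks and two rational parameters. They left open the case of one clock, the case of fewer parameters, and the synthesis of fully opaque valuations. For one clock and *integer* parameters, the problem was later shown decidable with one parameter, and undecidable with sufficiently many [AAL24].

**Contributions for rational parameters.** In the original setting, no restriction on the numbers of clocks and parameters helps: one of each suffices for undecidability. Our automata reset their clock on every edge. They are thus flowcharts whose statements wait for exactly $p$, at most $p$, exactly one, or strictly between zero and one time units. Such an automaton remembers nothing but its location, so the usual encodings of counter machines do not apply. Instead, the arithmetic takes place in the overlaps between its periodic sets of execution times.

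**Contributions for integer parameters.** With one clock, two parameters suffice for undecidability. With one parameter, exact synthesis is possible for two clocks, and emptiness is undecidable for three.

**Summary of the contributions.** We obtain the following classification of full timed opacity emptiness. It also holds for weak opacity.

| | ≥ 1 rational parameter | 1 integer parameter | ≥ 2 integer parameters |
|---|---|---|---|
| 1 clock | undecidable (Theorem 1) | decidable [AAL24] | undecidable (Corollary 1) |
| 2 clocks | undecidable | decidable (Theorem 2) | undecidable |
| ≥ 3 clocks | undecidable | undecidable (Proposition 3) | undecidable |

**Outline.** Section 2 discusses earlier results. Sections 3 and 4 introduce the model and the problems. Section 5 treats one clock, Section 6 treats one integer parameter, and Section 7 concludes.

## 2 Related works

**Opacity and timed automata.** Opacity is undecidable when the attacker sees timestamped actions [Cas09]. When only the execution time is seen, full opacity of a non-parametric automaton is decidable [ALMS22], and is coNEXPTIME-complete [DL26]. Parametric variants are surveyed in [ALL+23].

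The closest work is [AAL24]. It already derives undecidability from Hilbert's tenth problem and decidability from a parametric Presburger arithmetic, and we use the same two starting points. In contrast to that work, our reduction stores all the unknowns in one rational number, and our decision procedure handles a second parametric clock.

**PTAs with few clocks.** Reachability emptiness is undecidable for three clocks and one integer parameter [BBLS15], and for two clocks and two integer parameters [TW26]. Like [TW26], we store data as remainders modulo Gödel's pairwise coprime linear forms. There, two clocks read and combine the remainders, which one clock cannot do.

For two parametric clocks and one parameter over discrete time, reachability emptiness is decidable [BO17, GH21]. We borrow from these works the idea of replacing two clocks by one counter. For opacity, we must in addition preserve the whole set of execution times. To do so, we adapt to a bounded counter the technique of moving matched loops between the peaks of a run, used in [ACH+16].

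## 3 Preliminaries

We write $\|z\|$ for the distance from $z$ to the nearest integer, and $[k]=\{1,\dots,k\}$. Sums of sets are taken elementwise. CRT stands for the Chinese remainder theorem.

### 3.1 Parametric timed automata

**Definition 1 (PTA [AHV93]).** A *guard* is a conjunction of constraints $x\bowtie\sum_i\alpha_ip_i+\beta$, where $x$ is a clock, the $p_i$ are parameters, $\alpha_i,\beta\in\mathbb Z$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A *PTA* has finitely many locations, including an initial one, a private one $\ell_{priv}$ and a final one $\ell_f$. Each location has a guard as its invariant. Each of the finitely many edges has a guard and a set of clocks to reset.

A *valuation* gives a non-negative value to each parameter. A run starts with all clocks at $0$. It alternates real-valued delays, which must respect the invariants, with edges whose guards hold. Its *duration* is the sum of its delays. Runs stop on reaching $\ell_f$. A clock is *parametric* if it occurs in a constraint involving a parameter.

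### 3.2 Arithmetic

We use three known results.

**Fact 1 [Mat70].** It is undecidable whether a multivariate polynomial with integer coefficients has an integer zero.

The *Parikh vector* of a word counts the occurrences of each letter. A *semilinear* set is a finite union of *linear* sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_r$.

**Fact 2 [Iba78].** Consider a one-way nondeterministic automaton with counters, each of which switches between increasing and decreasing at most a given number of times. The Parikh vectors of its accepted words form an effectively semilinear set. This holds in particular for finite automata.

Let $\mathrm{PrA}[p]$ be Presburger arithmetic extended with multiplication by one unquantified variable $p$.

**Fact 3 [BGW17, MS25].** For a $\mathrm{PrA}[p]$ formula with no other free variable, the set of $p\in\mathbb N$ satisfying it is ultimately periodic, and its emptiness is decidable.

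This set can therefore be computed, by enumerating ultimately periodic sets and testing equivalence.

## 4 Timed opacity problems

Fix a PTA and a valuation. Let $\mathit{DPriv}$ (resp. $\mathit{DPub}$) be the set of durations of the runs that reach $\ell_f$ and visit (resp. avoid) $\ell_{priv}$.

**Definition 2 (opacity [ALMS22, ALL+23]).** The valuation is *fully opaque* if $\mathit{DPriv}=\mathit{DPub}$, *weakly opaque* if $\mathit{DPriv}\subseteq\mathit{DPub}$, and *∃-opaque* if $\mathit{DPriv}\cap\mathit{DPub}\ne\emptyset$.

> **Full timed opacity emptiness problem**
> INPUT: A PTA.
> PROBLEM: Is its set of fully opaque valuations empty?

The *synthesis* problem asks for this set. Valuations range over $\mathbb Q_{\ge0}$ or over $\mathbb N$, as specified.

**Remark 1.** Take two PTAs whose sets of durations are $S$ and $T$. An instantaneous initial choice combines them, without further clocks, into a PTA with $\mathit{DPriv}=S\cup T$ and $\mathit{DPub}=T$ (see [ADL24]). Full and weak opacity then both mean $S\subseteq T$.

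## 5 The theory of full timed opacity with one clock

Fix an integer polynomial $F$. We construct sets of durations $S$ and $T$, depending on one number $t$, such that $S\subseteq T$ for some $t$ iff $F$ has an integer zero.

The idea is as follows. The inclusion will force $t=n+1/a$ for integers $n$ and $a$. The multiples of $t$ that are integers are then the times $Kat$, for $K\in\mathbb N$. The position of $Kat$ within a pattern of period $\rho t+1$ reveals the remainder of $Kna$ modulo $\rho n+1$. We first express $F=0$ by conditions on these remainders, for all $K$ up to a horizon. We then arrange that each violation leaves a private duration that is not public.

### 5.1 Equations over pairwise coprime integers

Below, $J$ ranges over the non-empty subsets of $[k]$. We write $u_J=\prod_{i\in J}u_i$ and $U=u_{[k]}$.

**Lemma 1.** One can compute $k$ and a finite system of equations
$$\sum_J\lambda_J/u_J=0\qquad(\lambda_J\in\mathbb Z)\tag{E}$$
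with the following properties.

1. If (E) has a solution in odd positive integers, then $F$ has an integer zero.
2. If $F$ has an integer zero, then for every $A\ge1$, (E) has a solution in pairwise coprime integers that exceed $A$ and are coprime to $A$.

*Proof.* Let $F$ have variables $z_1,\dots,z_r$ and degree at most $d$, with $r,d\ge1$. For $s\in[r]$ and $\nu\in[d]$, let $Z_{s,\nu}=u-u'+u''-u'''$, using four fresh unknowns. Thus $k=4rd$. Take the equations $Z_{s,\nu}=Z_{s,1}$ and $2^dF(Z/2)=0$, where the $\nu$-th factor of each monomial uses the $\nu$-th copy of its variable. These equations are multilinear of degree less than $k$, so dividing by $U$ puts them in the form (E).

If all unknowns are odd, all $Z_{s,\nu}$ are even. This proves the first property.

For the second, write each coordinate of a zero as a sum of two non-zero integers. Given $z\ne0$ and $A'\ge1$, there are arbitrarily large $u$ such that $u$ and $u-2z$ are coprime to $2zA'$: take $u$ odd, and avoid two classes modulo each odd prime factor of $zA'$. These two numbers are also coprime to each other. Choose the pairs of unknowns one after another in this way, with $A'$ the product of $A$ and all earlier choices. ∎

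We identify an equation of (E) with its coefficient vector $\lambda$.

### 5.2 From equations to remainders

The *main indices* are the elements $i\in[k]$ and the sets $J$; we distinguish $i$ from $\{i\}$. Each main index $\iota$ has a *twin* $\bar\iota$, used in Section 5.3. Number all these indices from $1$ to $N$, and put
$$\Lambda=1+\max_\lambda\sum_J|\lambda_J|,\qquad \Delta=N\cdot N!,\qquad \eta=\frac1{100\Lambda\Delta},$$
$$\rho_\iota=1+(1000\Lambda\Delta+\iota)N!,\qquad R=\min_\iota\rho_\iota .$$
The differences of the $\rho_\iota$ are at most $\Delta$ and have no prime factor above $N$. Hence the $\rho_\iota$ are pairwise coprime. Moreover, $R\ge1000\Lambda\Delta=10/\eta$ and $\rho_\iota+1\le1.01R$.

Let $h$ be a positive multiple of $4$, let $D=3hR/4$, and let $M$ be a positive multiple of $hD\,N!$. We fix $h$ in Section 5.3 and $M$ in Section 5.4. For a positive multiple $n$ of $M$, put
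$$g_\iota=\rho_\iota n+1,\qquad H=n/h .$$
The $g_\iota$ are odd and coprime to $n$. They are pairwise coprime, because $\rho_\iota g_{\iota'}-\rho_{\iota'}g_\iota=\rho_\iota-\rho_{\iota'}$ and all prime factors of this difference divide $n$. We also have
$$g_\iota/H\le1.35D,\qquad (H+1)D/g_\iota\le4/5.\tag{1}$$

Given an integer $m$, let $y_\iota(K)$ be the remainder of $Km$ modulo $g_\iota$ of least absolute value. Put
$$\theta_\iota(K)=y_\iota(K)/g_\iota,\qquad \Theta_{\lambda,i}(K)=\sum_J\lambda_J(\rho_i-\rho_J)\theta_J(K).$$

**Definition 3 (correct pair).** The pair $(n,m)$ is *correct* if the following hold for all $K\in[H]$ and all $J,i,\lambda$.

- **(C1)** If $|y_J(K)|\le3D/2$, then $y_J(K)=D$.
- **(C2)** If $y_J(K)=D$ and $i\in J$, then $y_i(K)=0$.
- **(C3)** If $y_j(K)=0$ for all $j\in J$, then $\|\theta_J(K)\|\le\eta$.
- **(C4)** If $y_j(K)=0$ for all $j\in[k]\setminus\{i\}$, then $\|\Theta_{\lambda,i}(K)\|\le1/4$.

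The first three conditions will produce the products $u_J$. The next lemma shows how the fourth one tests (E).

**Lemma 2.** Suppose that positive integers $u_i$ and integers $w_J$ satisfy
$$u_i\mid g_i\ \text{ for all } i,\qquad u_Jm=w_Jg_J+D\ \text{ for all } J.\tag{2}$$
Let $Q_\lambda=\sum_J\lambda_JU/u_J$. If $\mu\ge1$ and $K=\mu U/u_i\le H+1$, then
$$\bigl\|\Theta_{\lambda,i}(K)+\mu\rho_iDQ_\lambda/u_i\bigr\|\le\Lambda\Delta/\min_Ju_J.$$

*Proof.* By (2),
$$\theta_J(K)\equiv \frac{Kw_J}{u_J}+\frac{KD}{u_Jg_J}\pmod 1.\tag{3}$$
By (1), the second terms contribute at most $\Lambda\Delta/\min_Ju_J$ to $\Theta_{\lambda,i}(K)$. The first term equals $\mu w_J(U/u_J)/u_i$. It therefore suffices to show
$$(\rho_i-\rho_J)\,w_J\,U/u_J\equiv-\rho_iD\,U/u_J\pmod{u_i}.$$
If $i\notin J$, then $u_i$ divides $U/u_J$. If $i\in J$, combine the congruences $w_Jg_J\equiv-D$ and $\rho_ig_J\equiv\rho_i-\rho_J$ modulo $u_i$. ∎

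**Lemma 3.** If a correct pair exists, then $F$ has an integer zero.

*Proof.* Let $u_i$ be the additive order of $m$ modulo $g_i$, so that $y_i(K)=0$ iff $u_i\mid K$. Since $u_i\mid g_i$, the $u_i$ are odd and pairwise coprime, and $u_i$ is coprime to $\rho_iD$.

Fix $J$. Dirichlet's approximation theorem gives $K_J\in[H]$ with $|y_J(K_J)|\le g_J/H$. By (1) and (C1), $y_J(K_J)=D$. By (C2), $u_J$ divides $K_J$. In particular, $u_J\le H$.

By (C3), $|y_J(\mu u_J)|\le\eta g_J$ whenever $\mu u_J\in[H]$. Since $2\eta<1/2$, induction on $\mu$ gives $y_J(\mu u_J)=\mu\,y_J(u_J)$ in this range. Taking $\mu u_J=K_J$ shows $0<y_J(u_J)\le D$. Hence $y_J(u_J)=D$ by (C1), and (2) holds. Taking $\mu=\lfloor H/u_J\rfloor\ge H/(2u_J)$ shows
$$u_J\ge \frac{HD}{2\eta g_J}>\frac1{3\eta}.$$
The bound in Lemma 2 is thus at most $0.03$.

Suppose that $u_i\nmid Q_\lambda$. As $\mu$ ranges over $[u_i]$, the numbers $\mu\rho_iDQ_\lambda/u_i$ form a non-trivial subgroup of $\mathbb R/\mathbb Z$. One of them is at distance at least $1/3$ from $\mathbb Z$. The corresponding $K=\mu U/u_i\le U\le H$ then violates (C4).

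So every $u_i$ divides $Q_\lambda$, and hence $U$ does. But $|Q_\lambda|/U\le3\eta\Lambda<1$. Thus $Q_\lambda=0$ for all $\lambda$, and Lemma 1 applies. ∎

The converse holds with some slack, which we shall need.

**Lemma 4.** Suppose that $F$ has an integer zero. There are arbitrarily large multiples $n$ of $M$, and for each of them arbitrarily large multiples $a$ of $M$, such that $m=na$ satisfies the following for all $K\in[H+1]$.

- **(R1)** $\|\theta_\iota(K)-\theta_{\bar\iota}(K)\|\le1/R$ for each main index $\iota$.
- **(R2)** If $|y_i(K)|\le D$, then $y_i(K)=0$.
- **(R3)** If $|y_J(K)|<2D$, then $y_J(K)=D$ and $y_i(K)=0$ for all $i\in J$.
- **(R4)** (C3) holds with the bound $\eta/4$, and (C4) with the bound $1/20$.

*Proof.* Take a pairwise coprime solution of (E) whose entries exceed $4/\eta$ and are coprime to $M\prod_\iota\rho_\iota$. By CRT, choose a multiple $n>10DU$ of $M$ such that $u_i\mid g_i$ for all $i$.

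The number $Mn$ is invertible modulo every $g_\iota$, and $u_J$ is invertible modulo $g_J$. By CRT again, choose a multiple $a$ of $M$ such that $m=na$ satisfies
$$m\equiv g_i/u_i\pmod{g_i},\qquad u_Jm\equiv D\pmod{g_J},\qquad \|m/g_{\bar\iota}-m/g_\iota\|\le1/g_{\bar\iota}.$$
Both $n$ and $a$ can be taken arbitrarily large.

Since $K/g_{\bar\iota}\le1/D\le1/R$, (R1) holds. Next, $y_i(K)$ is a multiple of $g_i/u_i>D$, and it vanishes iff $u_i\mid K$. This gives (R2).

Now (2) holds, and $w_J$ is coprime to $u_J$ because $D$ is. The second term of (3) lies in $(0,4/(5u_J)]$. There are two cases.

- If $u_J\nmid K$, then $|y_J(K)|\ge g_J/(5u_J)>2D$.
- If $u_J\mid K$, then $y_J(K)=DK/u_J$ and $\|\theta_J(K)\|\le\eta/4$.

This proves (R3) and the first half of (R4). The second half is Lemma 2 with $Q_\lambda=0$. ∎

### 5.3 From remainders to execution times

Our automaton can form unions of periodic sets, but has no way to intersect them. Moreover, a public duration added for one test is also present in all the others. We therefore use one fixed pattern per index, and we select a test by shifting time. By CRT, one shift can select a different window in each pattern. The twins prevent a test from using the wrong window.

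**Definition 4 (probes and alarms).** A *probe* assigns to each index $\iota$ an integer $\kappa_\iota\in[-\rho_\iota,\rho_\iota]$ and a window number $f_\iota\in\{0,1,2,3\}$, such that:

- $f_\iota=0$ for twins;
- $\kappa_\iota=0$ if $f_\iota\in\{1,2\}$;
- $f_\iota=2$ for at most one index.

Its *skew* $\sigma_\iota\in(-1/2,1/2]$ at a main index is $\kappa_\iota/\rho_\iota-\kappa_{\bar\iota}/\rho_{\bar\iota}$ modulo $1$. The probe is an *alarm* if

- **(A0)** some main index has $\sigma_\iota>10/R$ and $f_\iota=0$, or has $\sigma_\iota<-10/R$ and $f_\iota=3$.

It is also an alarm if all $|\sigma_\iota|\le20/R$ and one of the following holds.

- **(A1)** $f_J=2$ for some $J$.
- **(A2)** For some $J$ and $i\in J$, we have $f_J=1$, and either $f_i=2$, or $f_i=0$ and $\|\kappa_i/\rho_i\|>2/R$.
- **(A3)** For some $J$, we have $f_j=1$ for all $j\in J$, $f_J=0$, and $\|\kappa_J/\rho_J\|>\eta/2$.
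- **(A4)** For some $\lambda$ and $i$, we have $f_j=1$ for all $j\in[k]\setminus\{i\}$, $f_J=0$ for all $J$, and $\|\sum_J\lambda_J(\rho_i-\rho_J)\kappa_J/\rho_J\|>1/8$.

There are finitely many alarms, and at least one. By CRT, give each alarm its own integer *code* $c\ge3$ such that, for suitable integers $q_\iota$,
$$c=q_\iota\rho_\iota+100f_\iota-\kappa_\iota\qquad\text{for all }\iota .$$
Let $e(c)=q_\iota$ if some index has $f_\iota=2$, and let $e(c)=0$ otherwise. Let $C$ be the set of codes, and let $B\ge1$ be an integer bounding all $|e(c)|$ and $|e(c)-q_\iota|$. None of this depends on $h$. We now fix $h=4(B+1)$, so that $B+1/4\le D/4$.

For a real $t\ge100D$, let $\gamma_\iota=\rho_\iota t+1$. The *windows* of the main indices are $W^0_\iota=W^3_\iota=[-t,t]$ and
$$W^1_i=[-\tfrac D4,\tfrac D4],\qquad W^2_i=[-4t,4t]\setminus[-\tfrac12,\tfrac12],$$
$$W^1_J=[\tfrac{3D}4,\tfrac{5D}4],\qquad W^2_J=[-\tfrac{7D}4,\tfrac{7D}4]\setminus[D-\tfrac12,D+\tfrac12].$$
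A twin has only the window $W^0_\iota=[-t,t]$. A real number is *exposed* if, for every index $\iota$, it belongs to
$$V_\iota=\bigcup_f\,(100ft+W^f_\iota)+\gamma_\iota\mathbb Z .$$

**Lemma 5.** Let $n\ge100D$ be a multiple of $M$, and let $a\ge10\max_\iota\rho_\iota$ be an integer. Put $t=n+1/a$, $m=na$ and $d(K,c)=(Ka+c)t+e(c)$.

1. If $(n,m)$ is not correct, then $d(K,c)$ is exposed for some $K\in[H]$ and $c\in C$.
2. If (R1)–(R4) hold for some $K\in[H+1]$, then no $d(K,c)$ with $c\in C$ is exposed.

*Proof.* We start with two estimates, dropping the index $\iota$. Let $K\in[H+1]$ and write $Km=zg+y$, with $y=y(K)$. Since $at=m+1$ and $\gamma=g+\rho/a$,
$$Kat-z\gamma=y+K-\frac{z\rho}a=y+\frac Kg+\frac{y\rho}{ag}.$$
The last two terms total at most $1/4$ in absolute value. Also, $ct=q\gamma-q+(100f-\kappa)t$. Hence
$$d(K,c)\equiv100ft+(y-\kappa t)+\delta\pmod\gamma,\tag{4}$$
where $|\delta|\le D/4$, and $|\delta|\le1/4$ if $f=2$.

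Next, suppose that $y-\kappa't\equiv r\pmod\gamma$ with $|\kappa'|\le\rho+300$. We have $|y/g-y/\gamma|\le1/(20\gamma)$ and $|\kappa'/\rho-\kappa't/\gamma|\le1.3/\gamma$. Therefore
$$\|\theta(K)-\kappa'/\rho\|\le(|r|+2)/(Rt).\tag{5}$$

*Part 1.* Let $K$ violate one of (C1)–(C4). Start with the probe in which all $f_\iota=0$ and $\kappa_\iota$ is an integer nearest to $y_\iota(K)/t$. By (5), $\|\theta_\iota(K)-\kappa_\iota/\rho_\iota\|\le1/R$.

If some $|\sigma_\iota|>10/R$, choose $f_\iota\in\{0,3\}$ so that (A0) holds. Otherwise, modify the probe according to the violated condition.

- For (C1), set $f_J=2$.
- For (C2), set $f_J=1$. If $|y_i(K)|\le3t$, also set $f_i=2$ and $\kappa_i=0$. If not, we already have $\|\kappa_i/\rho_i\|\ge3/\rho_i>2/R$.
- For (C3) or (C4), set $f_j=1$ for all $j$ in its hypothesis.

The skews change by at most $3/R$. Since $R\ge10/\eta=1000\Lambda\Delta$, the result is an alarm of the corresponding type.

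In every case, $y_\iota(K)-\kappa_\iota t+\delta\in W^{f_\iota}_\iota$ for each $\iota$ and each $\delta$ allowed in (4). So $d(K,c)$ is exposed, where $c$ is the code of this alarm.

*Part 2.* Suppose that $d(K,c)$ is exposed. For a main index $\iota$, let $f'$ be the number of a window through which $d(K,c)$ belongs to $V_\iota$. By (4) and (5),
$$\Bigl\|\theta_\iota(K)-\frac{\kappa_\iota+100(f'-f_\iota)}{\rho_\iota}\Bigr\|\le\frac5R,\qquad\Bigl\|\theta_{\bar\iota}(K)-\frac{\kappa_{\bar\iota}}{\rho_{\bar\iota}}\Bigr\|\le\frac2R .$$
With (R1), this gives
$$\|\sigma_\iota+100(f'-f_\iota)/\rho_\iota\|\le8/R.\tag{6}$$
At an index witnessing (A0), the two summands in (6) do not have opposite signs. Their sum then has absolute value in $(10/R,\,0.8]$, contradicting (6).

So the alarm has one of the types (A1)–(A4), and all $|\sigma_\iota|\le20/R$. If $f'\ne f_\iota$, the sum in (6) has absolute value in $[79/R,\,320/R]$, which is again impossible. Thus $f'=f_\iota$ for every main index.

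When $f_\iota\in\{1,2\}$, (4) now gives $y_\iota(K)+\delta\in W_\iota^{f_\iota}$. No reduction modulo $\gamma_\iota$ occurs, because $|y_\iota(K)+\delta|+4t<\gamma_\iota$. We deduce:

- if $f_i=1$, then $y_i(K)=0$, by (R2);
- if $f_J\in\{1,2\}$, then $y_J(K)=D$ and $y_i(K)=0$ for all $i\in J$, by (R3);
- if $f_J=2$, then $y_J(K)\ne D$, and if $f_i=2$, then $y_i(K)\ne0$.

Moreover, if $f_\iota=0$, then $\|\theta_\iota(K)-\kappa_\iota/\rho_\iota\|\le2/R$ by (5).

These facts exclude (A1) and (A2). With (R4), they bound the quantity in (A3) by $\eta/4+2/R<\eta/2$, and the quantity in (A4) by $1/20+2\Lambda\Delta/R<1/8$. No type of alarm remains. ∎

### 5.4 Building the PTA

Let $\Gamma$ be a prime larger than $B$, all codes and all $\rho_\iota$. Put
$$\Pi=\prod_\iota\rho_\iota,\qquad L=\Gamma\Pi,\qquad M=2\Gamma hD\,N!,$$
$$X=\{it+e(c) : c\in C,\ i\ge\Gamma,\ i\equiv c\ (\mathrm{mod}\ \Gamma)\}.$$
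From now on, $i$ denotes an arbitrary natural number. Let $S$ be the union of
$$S_1=\{t+\tfrac14\},\qquad S_2=\Gamma t+[\tfrac12,\tfrac58]+\mathbb N,\qquad S_3=\{ct:c\in C\}+\mathbb N .$$
Let $T$ be the union of
$$\begin{aligned}
T_1&=\tfrac14+(0,\tfrac1{100L}]+M\mathbb N,\\
T_2&=(\Gamma+L)t+[\tfrac12,\tfrac58]+\mathbb N,\\
T_3&=\{wt+\tfrac12:\Gamma\le w<\Gamma+L,\ (w\bmod\Gamma)\in C\}+\mathbb N,\\
T_4&=(t+1)\mathbb N+(t+2)\mathbb N+\dots+(t+h)\mathbb N,\\
T_5&=[2t,\infty)\setminus X,\\
T_6&=\textstyle\bigcup_\iota\bigl([2t,\infty)\setminus V_\iota\bigr).
\end{aligned}$$
From time $2t$ on, $T_5\cup T_6$ covers everything except the exposed points of $X$. The sets $S_1,S_2,T_1,T_2,T_3$ will force $t=n+1/a$. The set $S_3$ supplies the points $d(K,c)$, and $T_4$ covers those beyond the horizon.

Call a PTA *simple* if it has one clock $x$, one parameter $p$ and only trivial invariants, resets $x$ on every edge, and uses only the guards
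$$x=0,\qquad x=1,\qquad 0<x<1,\qquad x=p,\qquad x\le p .$$

**Lemma 6.** One can compute integers $t_0\ge2L+100D$ and $q\ge1$, and a simple PTA, with the following property. For every real $p\ge0$, full opacity and weak opacity are both equivalent to $S\subseteq T$ at $t=t_0+p/q$.

*Proof.* For large $t$, each set above is a finite union of sets
$$\ell_0+I+\ell_1\mathbb N+\dots+\ell_r\mathbb N,\qquad I=\{0\}\ \text{ or }\ I=(0,\ell).$$
Here $\ell,\ell_0,\dots,\ell_r$ are fixed forms $\alpha t+\beta$ with $\alpha\in\mathbb N$ and $\beta\in\mathbb Q$, each of them zero or eventually positive. For $T_5$ and the components of $T_6$, this follows from periodicity, with periods $\Gamma t$ and $\gamma_\iota$: the endpoints within one period are finitely many linear forms in $t$, whose order is eventually constant.

Choose $t_0\ge 2L+100D$ so that, for all $t\ge t_0$, this description holds and all its non-zero forms are positive. Let $q$ be a common denominator of the constants $\beta$, and multiply all durations by $q$. Each non-zero form becomes $\alpha p+\beta'$, with $\beta'$ a positive integer.

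The delay $\alpha p+\beta'$ is produced by a chain of $\alpha$ edges guarded by $x=p$ and $\beta'$ edges guarded by $x=1$. The interval $(0,\alpha p+\beta')$ is produced by $\alpha$ edges guarded by $x\le p$ and $\beta'$ edges guarded by $0<x<1$. Sums, unions and iteration are obtained by connecting such chains with edges guarded by $x=0$. Remark 1 concludes. ∎

### 5.5 Correctness

We first locate the horizon.

**Lemma 7.**

1. Let $t>0$, and let $i>B$ and $e\in[-B,B]$ be integers. If $it+e\in T_4$, then $st\in\mathbb Z$ for some $s\in[i]$.
2. In the setting of Lemma 5, assume $a\ge2\Gamma$. Then $d(K,c)\notin T_4$ for $K\in[H]$, and $d(K,c)\in T_4$ for $K\ge H+2$.

*Proof.* The elements of $T_4$ are the numbers $i't+j$ with $i',j\in\mathbb N$ and $i'\le j\le hi'$. If $it+e$ has this form, then $(i-i')t=j-e$. If $i'\ge i$, the right side is positive and the left side is not. So $s=i-i'$ proves Part 1.

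For Part 2, put $b=at=na+1$, $i=Ka+c$ and $e=e(c)$. Here $st$ is an integer iff $a\mid s$. Thus $d(K,c)\in T_4$ iff some integer $z\ge1$ satisfies
$$i-za\le zb+e\le h(i-za).$$
If $K\le H$, then $h(i-za)\le na-h(a-c)<b-B$, so the right inequality fails.

If $K\ge H+2$, the right inequality holds for $z=1$, because $h(i-a)\ge na+ha$. Take the largest $z$ for which it holds. Then $h(i-za-a)<2zb+B$. Since $h\ge4$, we obtain $i-za<a+zb/2+B\le zb-B$, which gives the left inequality. ∎

**Proposition 1 (soundness).** If $S\subseteq T$ for some real $t\ge t_0$, then $F$ has an integer zero.

*Proof.* Only $T_1$ can contain $t+1/4$. Hence $t=n+\varepsilon$, where $n$ is a positive multiple of $M$ and $0<\varepsilon\le1/(100L)$. The fractional parts of the elements of $T_1$ lie in $[0.25,0.26]$, and those of $T_2\cup T_3$ lie in $[0.5,0.65]$.

Let $i_0=\lceil1/(2\varepsilon)\rceil$, and write $i_0\varepsilon=1/2+\xi\varepsilon$ with $0\le\xi<1$. We claim that $\xi=0$ and $\Gamma\mid i_0$.

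Suppose not. Since $\Gamma$ is prime, no non-zero translation of $\mathbb Z/\Gamma\mathbb Z$ preserves the non-empty proper subset $C$. So there is $c\in C$ such that
$$\xi\ne0\quad\text{or}\quad((c-i_0)\bmod\Gamma)\notin C.\tag{7}$$
There are $\Pi$ integers $w\in[\Gamma,\Gamma+L)$ with $i_0+w\equiv c\pmod\Gamma$. For each of them, consider $d_w=(i_0+w)t+e(c)\in X$. Its fractional part is $1/2+(w+\xi)\varepsilon\le0.52$, so $d_w\notin T_1$. Furthermore:

- $d_w\in S_2$, since $d_w-\Gamma t$ is positive and has fractional part in $[0.5,0.51]$;
- $d_w\notin T_2$, since $d_w-(\Gamma+L)t$ has fractional part in $[0.49,0.5)$;
- $d_w\notin T_3$, since membership would require $\xi=0$ and $(w\bmod\Gamma)\in C$, contrary to (7);
- $d_w\notin T_4$, by Lemma 7 and $(i_0+w)\varepsilon<1$.

Thus every $d_w$ lies in $T_6$, and none of them is exposed.

However, these points form a progression $d+s\Gamma t$ with $0\le s<\Pi$. For each $\iota$, choose an integer $\kappa_\iota\in[-\rho_\iota,\rho_\iota]$ with $d-\kappa_\iota t\in[-t/2,t/2]+\gamma_\iota\mathbb Z$. By CRT, some $s<\Pi$ satisfies $s\Gamma+\kappa_\iota=z_\iota\rho_\iota$ for all $\iota$, with integers $z_\iota$. We have $|z_\iota|\le L\le t/2$, so
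$$d+s\Gamma t=(d-\kappa_\iota t)+z_\iota\gamma_\iota-z_\iota\in[-t,t]+\gamma_\iota\mathbb Z$$
for all $\iota$. This point is exposed, a contradiction. The claim follows.

Therefore $\varepsilon=1/a$, where $a=2i_0\ge100L$ is a multiple of $2\Gamma$. For $K\in[H]$ and $c\in C$, the point $d(K,c)$ lies in $S_3\cap X$. Its fractional part is $c/a\le0.01$, so it avoids $T_1\cup T_2\cup T_3$. It avoids $T_4$ by Lemma 7. Hence it lies in $T_6$ and is not exposed. By Lemma 5, $(n,na)$ is correct, and Lemma 3 concludes. ∎

**Proposition 2 (completeness).** If $F$ has an integer zero, then $S\subseteq T$ for some rational $t\ge t_0$.

*Proof.* Take $n\ge t_0$ and $a\ge100L$ from Lemma 4, and let $t=n+1/a$. Then $2\Gamma\mid a$ and $S_1\subseteq T_1$. The points of $S_2\cup S_3$ outside $X$ lie in $T_5$. It remains to consider $d=it+e(c)\in X$, which is congruent to $i/a$ modulo $1$.

Suppose that $d\in S_3$. Then $i\equiv c'\pmod a$ for some $c'\in C$. Reducing modulo $\Gamma$ gives $c'=c$, so $d=d(K,c)$ for some $K\ge1$. If $K\le H+1$, then $d\in T_6$ by Lemma 5. Otherwise, $d\in T_4$ by Lemma 7.

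Suppose that $d\in S_2$. Then $(i\bmod a)=a/2+w$ for an integer $w\in[\Gamma,\Gamma+a/8]$, and $w\equiv c\pmod\Gamma$. If $w<\Gamma+L$, then $d-wt-1/2$ is a positive integer, so $d\in T_3$. Otherwise, $d-(\Gamma+L)t$ is positive and has fractional part in $[1/2,5/8]$, so $d\in T_2$. ∎

We can now state the first main result.

**Theorem 1 (undecidability).** Full and weak timed opacity emptiness are undecidable for simple PTAs, and hence for PTAs with one clock and one parameter, when the parameter is rational-valued. The same holds when it is real-valued.

*Proof.* Combine Fact 1, Lemma 6 and Propositions 1 and 2. ∎

### 5.6 Integer parameters and L/U-PTAs

**Corollary 1.** Full and weak timed opacity emptiness are undecidable for PTAs with one clock and two integer-valued parameters.

*Proof.* In a simple PTA, replace $p$ by $p_1$ and the constant $1$ by $p_2+1$. The new durations are $p_2+1$ times those obtained for $p=p_1/(p_2+1)$. This ratio ranges over $\mathbb Q_{\ge0}$. ∎

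In an *L/U-PTA*, each parameter either only relaxes constraints or only tightens them as it grows. The undecidability proof for this class in [ALMS22] uses four clocks and four parameters. We split the parameter in the same way as that proof.

**Corollary 2.** Full and weak timed opacity emptiness are undecidable for L/U-PTAs with one clock and two rational-valued parameters.

*Proof.* In the PTA of Lemma 6, replace $x=p$ by $p^l\le x\le p^u$, and $x\le p$ by $x\le p^u$. Guard the entry of the public branch by $x=0\wedge x\le p^u-p^l$, and prefix all runs by a unit delay. Finally, add a private run of duration $0$, guarded by $x=0\wedge x<p^u-p^l$.

If $p^l<p^u$, the duration $0$ is private but not public. If $p^l>p^u$, there is no public run, while the duration $1$ is private because $0\in T_4$ is produced without parametric edges. If $p^l=p^u$, we recover the original durations, shifted by $1$. ∎

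## 6 The theory of full timed opacity with one integer parameter

We now show that the execution times of a PTA with two parametric clocks and one integer parameter can be described in $\mathrm{PrA}[p]$. The notation of this section is independent of Section 5.

### 6.1 Bounded counter automata

A *bounded counter automaton* has a finite set $Q$ of states and a counter $w$, which must stay in $\{0,\dots,P\}$. Each edge either adds $-1$, $0$ or $1$ to $w$, or tests $w=0$, or tests $w=P$. The *level* of a configuration is its counter value. The Parikh vector of a walk counts its edges.

**Lemma 8.** The set of Parikh vectors of the walks from $(q_0,0)$ to $(q_f,0)$ is defined by a computable $\mathrm{PrA}[P]$ formula.

*Proof.* Let $N=|Q|^2$. Each fixed $P$ gives a finite automaton, so we may assume $P>N+1$. A configuration is on the *border* if its level is $0$ or at least $P-N$. Border configurations have finitely many names, $(q,0)$ and $(q,P-j)$, independently of $P$.

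*Removing hills.* A *hill* is a factor of a walk that avoids the border, starts and ends at some level $z$, stays in $[z,z+N]$, and reaches $z+N$. It contains no test.

Fix a peak of a hill. For each of the $N+1$ levels, take the last visit up to the peak and the first visit from the peak on. Two levels give the same pair of states $(q,q')$, which we call a *type* of the hill. The hill thus has a factor $uvu'$ where:

- $u$ is a cycle on $q$ that raises the counter by some $\delta\in[N]$;
- $v$ leads from $q$ to $q'$ and contains the peak;
- $u'$ is a cycle on $q'$ that lowers the counter by $\delta$.

Neither $v$ nor $uvu'$ goes below its starting level.

Among the walks with given endpoints and Parikh vector, choose one that lexicographically maximizes the numbers of configurations at levels $P,P-1,\dots,0$. Suppose that it has two edge-disjoint hills with a common type. Let their factors be $u_1v_1u_1'$ and $u_2v_2u_2'$, numbered so that the second peak is at least as high as the first.

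Replace $u_1v_1u_1'$ by $v_1$, and $v_2$ by $u_1v_2u_1'$. The new levels are positive and exceed the second peak by at most $N$, so they are below $P$. We obtain a valid walk with the same Parikh vector. It loses no configuration above the second peak, and gains at least one. This contradicts maximality. The chosen walk therefore has at most $N$ edge-disjoint hills.

*Describing the pieces.* Call a walk between two border configurations *tame* if its counter stays within distance $N$ of an integer $s\in[0,P]$ that moves by at most one per step and changes direction at most $2N+2$ times.

Cut the chosen walk at all its border configurations. In each piece, start with $s=w$, and move $s$ only when $|w-s|$ would otherwise exceed $N$. Between two successive decreasing phases of $s$, the counter rises and then falls by more than $2N$, so it traverses a hill. Hence $s$ has at most $N+1$ decreasing phases, and the piece is tame.

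Fix the names of two border configurations. An automaton can read $P$ in unary and then check a tame walk between them, using two counters for $s$ and $P-s$. It keeps $w-s$ in its control, together with the counter values truncated at $N+1$. By Fact 2, the pairs $(P,\psi)$, where $\psi$ is the Parikh vector of such a walk, form an effectively semilinear set.

*Adding up the pieces.* Split these sets into linear sets $L=v_0+\sum_j\mathbb Nv_j$ in which every period has first coordinate $0$ or $\mu$, for a common $\mu\ge1$. This is done by replacing periods with multiples of themselves and adding base points. Let $L_P=\{\psi:(P,\psi)\in L\}$. We claim that, for $k\ge1$, a vector $\psi$ is a sum of $k$ elements of $L_P$ iff
$$L_P\ne\emptyset\quad\text{and}\quad(kP,\psi)\in kv_0+\sum_j\mathbb Nv_j.\tag{8}$$
Necessity is clear. Conversely, $L_P\neq\emptyset$ implies that $P$ exceeds the first coordinate of $v_0$ by $r\mu$, for some $r\in\mathbb N$. A representation in (8) then uses exactly $kr$ periods with first coordinate $\mu$. Split these into $k$ groups of $r$, and distribute the other periods arbitrarily. This proves the claim.

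Condition (8) is a $\mathrm{PrA}[P]$ formula in $k$ and $\psi$. Finally, consider the finite graph whose vertices are the border names and whose edges are the sets $L$. The edge counts $(k_L)$ of its paths from $(q_0,0)$ to $(q_f,0)$ form an effectively semilinear set. The required vectors are exactly the sums $\sum_L\psi_L$, where $(k_L)$ is such a count and $\psi_L$ is a sum of $k_L$ elements of $L_P$. ∎

### 6.2 Synthesis for two parametric clocks

**Theorem 2 (decidability).** Consider a PTA with one integer-valued parameter, at most two parametric clocks, and any number of other clocks. Its sets of fully opaque, weakly opaque and ∃-opaque valuations are ultimately periodic and computable.

*Proof.* Let $x$ and $y$ be the parametric clocks, adding unused clocks if necessary. We reduce to Lemma 8 in three steps.

*Step 1: counting ticks.* At time $\tau$, let $r_x$ be the time of the last reset of $x$, and put $X=\lfloor\tau\rfloor-\lfloor r_x\rfloor$. Comparisons of $x$ with integers depend only on $X$ and on the order of the fractional parts of $\tau$ and $r_x$. Define $Y$ likewise.

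As in the region construction [AD94, BDR08], keep the following in a finite control:

- the location, and whether $\ell_{priv}$ was visited;
- the ordering of $0$ and of the fractional parts of $\tau$ and of all last reset times;
- the truncated integer parts of the non-parametric clocks.

Runs then correspond to the paths of a finite-control system with counters $X$ and $Y$. Both are incremented at each *tick*, that is, whenever $\tau$ reaches a positive integer. Between ticks, they can be reset and compared with terms $\alpha p+\beta$.

A path with $k$ ticks has a duration equal to $k$ or in $(k,k+1)$, as recorded in its last state. Applying an increasing bijection of $[0,1)$ to the fractional parts of all times maps runs to runs. In the second case, every duration in $(k,k+1)$ therefore occurs.

So $\mathit{DPriv}$ and $\mathit{DPub}$ are each described by two sets of tick counts, and the three notions of opacity are first-order statements about these four sets. By Fact 3, it suffices to define each of them in $\mathrm{PrA}[p]$. For fixed $p$, the system reduces to a finite automaton, so finitely many values of $p$ can be treated separately.

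*Step 2: two marks on a circle.* Substitute $p=p'+B$, with $B$ so large that every term with $\alpha>0$ has a non-negative constant part. Assume that $p'$ exceeds the absolute values of all constant parts. Every comparison of $X$ is then determined by $\lfloor X/p'\rfloor$ and $X\bmod p'$, both truncated at a constant. The control can maintain these values if it learns at each tick whether $X\equiv0\pmod{p'}$. The same holds for $Y$.

Take a circle of $P=2p'$ cells, with a mark $x$ on cell $2\lfloor r_x\rfloor$ and a mark $y$ on cell $2\lfloor r_y\rfloor+1$. A head simulates tick $k$ in two moves.

1. It enters cell $2k$, sees whether $x$ is there, and guesses whether $y$ is on the next cell. The control then simulates everything up to the next tick. If $X$ is reset, the mark $x$ is brought to this cell.
2. It enters cell $2k+1$ and checks the guess. If $Y$ was reset, the mark $y$ is brought there.

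The steps before the first tick are absorbed into the choice of an initial state. At the end of the computation, both marks are moved as if both counters were reset. A path with $k$ ticks thus becomes a computation with $2k$ moves. It starts and ends with the head on $y$, one cell ahead of $x$.

*Step 3: one bounded counter.* Let $w\in[1,P-1]$ be the forward distance from $x$ to $y$. Cut the computation after each move that leaves the head on a mark. A block of $s$ moves crosses $s-1$ unmarked cells, and then either reaches a mark or brings one to an unmarked cell. Given its end states and the kind of its last move, the lengths allowed by the control form a computable ultimately periodic set $Z$, as they are accepted by a unary finite automaton.

Let $\Phi$ be $w$ when the head is on $y$, and $0$ when it is on $x$. The *cost* of a block is $s$ minus the change in $\Phi$. Writing $w'$ for the new distance, there are six kinds of blocks.

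| | Start | Last move | Distance | $s$ | Cost |
|---|---|---|---|---|---|
| 1 | $x$ | reaches $y$ | $w'=w$ | $w'$ | $0$ |
| 2 | $x$ | brings $x$ | $w'<w$ | $w-w'$ | $w-w'$ |
| 3 | $x$ | brings $y$ | $w'<w$ | $w'$ | $0$ |
| 4 | $y$ | reaches $x$ | $w'=w$ | $P-w'$ | $P$ |
| 5 | $y$ | brings $y$ | $w'>w$ | $w'-w$ | $0$ |
| 6 | $y$ | brings $x$ | $w'>w$ | $P-w'$ | $P-(w'-w)$ |

A bounded counter automaton simulates a block by moving its counter from $w$ to $w'$ in unit steps, and checking that $0<w'<P$ and $s\in Z$. In rows 2 and 5, it runs an automaton for $Z$ during these steps. In the other rows, it tests $w'$ or $P-w'$ for membership in $Z$.

These tests are available. The control tracks the counter modulo a common period of the sets $Z$. It learns the residue of $P$ during an initial trip from $0$ to $P$ and back. It compares $w'$ or $P-w'$ with a constant by a bounded excursion. One initial increment and one final decrement make the walk start and end at level $0$.

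Since $\Phi=1$ at both ends, the costs add up to $2k$. Hence
$$2k=P\cdot\#(\text{blocks of rows 4, 6})+\#(\text{unit steps of row 2})-\#(\text{unit steps of row 6}),$$
where the steps of the tests are not counted. By Lemma 8 and $P=2(p-B)$, the possible values of $k$ are definable in $\mathrm{PrA}[p]$. ∎

### 6.3 Undecidability for three clocks

**Proposition 3.** Full and weak timed opacity emptiness are undecidable for PTAs with three clocks and one integer-valued parameter.

*Proof.* For such PTAs over dense time, it is undecidable whether some valuation makes a given location reachable [BBLS15]. By counting regions, compute an integer $C\ge1$ such that this location, if reachable for $p$, is reachable within time $C(p+1)^3$.

Let $T$ consist of the durations obtained by reaching the location and then waiting arbitrarily in a fresh one. If the location is unreachable, $T$ is empty. Otherwise, $T$ contains $[C(p+1)^3,\infty)$.

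Let $n=2C(p+1)$. A second automaton resets the three clocks with periods $n-1$, $n$ and $n+1$, and may stop when all three reach their periods together. These periods are pairwise coprime. So its set $S$ of durations consists of the positive multiples of $(n-1)n(n+1)\ge C(p+1)^3$. Hence $S\subseteq T$ iff the location is reachable, and Remark 1 concludes. ∎

Unused clocks and parameters can always be added. Theorems 1 and 2, Corollary 1 and Proposition 3 therefore give the announced classification.

**Theorem 3 (classification).** Fix a positive number of clocks and a positive number of parameters. Over rational valuations, full timed opacity emptiness is undecidable. Over integer valuations, it is decidable iff there is one parameter and there are at most two clocks. The same holds for weak opacity.

## 7 Conclusion

We determined for which numbers of clocks and parameters one can decide whether a PTA can be made fully opaque. One freely tunable rational delay already rules out a decision procedure. One delay tunable on a fixed grid allows exact synthesis, even when two clocks are compared with it.

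**Theory.** The reduction of Theorem 1 uses the strict guard $0<x<1$ and an attacker who measures time exactly. We have not treated closed guards or imprecise measurements. The complexity of the problems in Theorem 2 also remains to be determined.

**Full timed opacity synthesis.** By Theorem 1, even for simple PTAs, the opaque rational valuations cannot be computed in any representation with decidable emptiness. A terminating exact method must therefore restrict something other than the numbers of clocks and parameters, such as the cycles of the model or the granularity of its delays.
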